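# Minimax Efficiency of Nested Imputation under Nonmonotone Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nonmonotone missingness, the efficient estimating function involves the inverse of a weighted sum of conditional expectations. The RAY estimator of Xu, Testa, Lei and Roeder approximates it with one round of imputation, and its efficiency gap is bounded by a correlation term plus a structural term. For data missing completely at random, we study the smallest gap that can be guaranteed after $k$ nested rounds. An explicit recursion remains valid under arbitrary imputation and has relative efficiency at least $\tanh^2(\alpha+k\gamma)$, with $\alpha,\gamma$ given by the pattern probabilities. This is the exact minimax value at every depth for a broad class of designs, even among rules that transform the imputations nonlinearly. For every nonmonotone design, the depth needed for relative gap $\varepsilon$ is of order $\sqrt\kappa\log(1/\varepsilon)$ when an explicit overlap ratio $\kappa$ is at least two, up to factors polynomial in the number of modalities. Under conditional maximal correlation $\rho$, the structural term can be removed, and the optimal gap is of order $\rho^{2k}$.

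## 1 Introduction

When units record non-nested sets of variables, efficient estimation calls for conditional expectations of conditional expectations. Xu et al. (2025) avoid this nesting with the RAY estimator, which needs one imputation function per pattern. They give three sufficient conditions for RAY to be efficient (their Theorem 5) and a two-factor upper bound on its efficiency gap in general (their Theorem 6). These results leave open which losses are unavoidable and how fast further imputation can remove them. We address both questions with upper and lower bounds for each missingness design.

**Full data and target parameter.** Let $Z=(Z_1,\dots,Z_p)\sim P$ consist of $p$ finite-dimensional modalities. The target $\theta^\star$ solves $\mathbb E[\psi^F(Z,\theta)]=0$, with nonsingular Jacobian $A$. The function $\psi=\psi^F(Z,\theta^\star)$ is square-integrable. As in Xu et al. (2025), efficiency is relative to this fixed $\psi^F$.

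**Missing data pattern.** We observe $N$ independent copies of $(R,Z_R)$, where $R\subseteq[p]$ is independent of $Z$ (MCAR). Put
$$\pi_r=\mathbb P(R=r),\qquad \mathcal Q=\{r:\pi_r>0\},\qquad \lambda_s=\mathbb P(R\supseteq s).$$
We assume $\pi_{[p]}>0$ and call $\pi$ the *design*. It is monotone if $\mathcal Q$ is a chain under inclusion.

**Semiparametric efficiency lower bound.** Let $\mathcal A_sf=\mathbb E[f\mid Z_s]$ and $\mathcal M=\sum_r\pi_r\mathcal A_r$. A family $h=(h_r(Z_r))_{r\in\mathcal Q}$ of centered, square-integrable functions is *valid* if $\sum_r\pi_rh_r=\psi$. It defines the estimating function $h_R(Z_R)$, whose variance for scalar $\psi$ is $V(h)=\sum_r\pi_r\|h_r\|^2$. The efficient family is $q_r=\mathcal A_r\mathcal M^{-1}\psi$, with variance $V_{\rm opt}=\langle\psi,\mathcal M^{-1}\psi\rangle$ (Robins et al., 1994; Tsiatis, 2006).

For valid $h$ and any $g$, we have $\sum_r\pi_r\|h_r-\mathcal A_rg\|^2=V(h)-2\langle\psi,g\rangle+\langle g,\mathcal Mg\rangle$. Hence
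$$V(h)-V_{\rm opt}=\min_g\sum_r\pi_r\|h_r-\mathcal A_rg\|^2=\sum_r\pi_r\|h_r-q_r\|^2.\tag{1}$$
This is a form of Proposition 2 of Xu et al. (2025). It holds for orthogonal projections in any Hilbert space whenever $\mathcal M$ is invertible.

**Definition 1 (Depth and minimax gap).** Let $\mathcal F_0=\sigma(\psi)$. Let $\mathcal F_{k+1}$ be generated by all $\mathcal A_sf$ with $s\subseteq[p]$ and $f\in L^2(\mathcal F_k)$. A function has *depth at most $k$* if it is $\mathcal F_k$-measurable up to null sets. The minimax relative gap of the design is
$$\mathcal G_k=\sup_{P,\ \psi\ne0}\ \inf\Big\{\frac{V(h)}{V_{\rm opt}}-1:\ h\text{ is valid and has depth at most }k\Big\}.$$

The infimum allows conditioning on any set of modalities, nonlinear transformations between rounds, and tuning that depends on $P$. Our upper bounds use only linear rules whose coefficients depend on $\pi$ and $k$. For vector-valued $\psi$, they therefore give covariance bounds in the Loewner order.

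### 1.1 Related work

**Semiparametric theory and nonmonotone missingness.** The classical Neumann series for $\mathcal M^{-1}$ contracts by the factor $1-\pi_{[p]}$ per round (Tsiatis, 2006). Berrett (2024) attains the efficiency bound for general patterns, under smoothness conditions, by gradient descent with iterated regressions. His Proposition 7 gives a closed form for independent modalities. Asymptotic attainment of the bound is thus known. Our subject is the optimal efficiency at each finite depth, including converse results.

**Prediction-powered inference.** When supplied with the true functions $\mathcal A_r\psi$, RAY, its adaptive version aRAY, and imputation-powered inference (Zhao and Candès, 2025) all have depth one. Our lower bounds cover these methods, the Neumann iterates, and Berrett's population iterates under MCAR.

**Iterative methods and oracle complexity.** Our recursions use Chebyshev acceleration (Golub and Varga, 1961; see Zheng and Chen, 2026, for alternating projections). The analysis extends the Kantorovich comparison of ordinary and generalized least squares. Hard instances that reveal one coordinate per round are standard in optimization (Nesterov, 2004). Arjevani and Shamir (2015) alternate the links of such a path between two machines, and Drori and Taylor (2022) obtain exact lower bounds for smooth strongly convex minimization. We adapt path constructions to conditional expectations with prescribed probabilities and inclusions. In doing so we use a two-dimensional form of Birkhoff's (1957) contraction calculation and the secret-sharing idea of Ito et al. (1987).

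### 1.2 Contributions

**The exact efficiency gap.** Theorem 2 bounds the gap of an explicit estimator for every design and every law. It also shows that the bound equals $\mathcal G_k$ for a class containing the designs in the motivating example, simulations and application of Xu et al. (2025). The estimator keeps their validity guarantee, and its regression errors do not accumulate with depth (Theorem 1).

**The depth required by an arbitrary design.** Theorem 3 gives two-sided bounds for every nonmonotone design in terms of a single overlap ratio.

**A sharp correlation bound.** Theorem 4 replaces the two-factor bound by one with no structural term. The gap is of order $\rho^{2k}$, and this order is optimal for every nonmonotone design.

### 1.3 Organization and notation

Section 2 constructs the estimator, Section 3 states the efficiency results, and Section 4 discusses their limits. Proofs are in the Appendix. We write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm of a vector, and $T_k,U_k$ for the Chebyshev polynomials of the first and second kinds. The *mass* of a set of patterns is its probability under $\pi$.

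## 2 Estimation under MCAR

### 2.1 A motivating example

Take two modalities with $\pi_{\{1,2\}}=0.1$ and $\pi_{\{1\}}=\pi_{\{2\}}=0.45$. Suppose that $Z_1=Z_2=\psi$, so that $V_{\rm opt}=\|\psi\|^2$. Untuned RAY uses $\psi/0.55$ on each incomplete pattern and $(2/0.55-10)\psi$ on the complete one. Its relative efficiency $V_{\rm opt}/V(h)$ is $0.142$.

Tuning repairs this particular law, but it cannot repair all laws. Theorem 2 gives the best relative efficiency that can be guaranteed for this design:

| Depth $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $1/(1+\mathcal G_k)$ | 0.569 | 0.859 | 0.960 | 0.989 |

We now construct a rule that attains these values.

### 2.2 The layer decomposition

Join two observed patterns when neither contains the other, and call the connected components *layers*. A pattern outside a layer is comparable with all its members and cannot lie between two incomparable ones. It therefore lies above all of them or below all of them, so the layers are ordered as $B_1<\dots<B_\ell=\{[p]\}$.

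Let $s_i$ be the union of the patterns in $B_i$, let $s_0=\emptyset$, and put $\Delta_i=\mathcal A_{s_i}-\mathcal A_{s_{i-1}}$. These are mutually orthogonal projections with $\sum_i\Delta_i\psi=\psi$. For $r\in\mathcal Q$, the tower property gives
$$\mathcal A_r\Delta_i=\Delta_i\mathcal A_r=\begin{cases}\Delta_i,&r\text{ above }B_i,\\ \mathcal A_r-\mathcal A_{s_{i-1}},&r\in B_i,\\ 0,&r\text{ below }B_i.\end{cases}\tag{2}$$

Fix a layer $B$ with at least two patterns. Let $w$ be its mass and $\lambda$ the mass above it. Let $C$ be a chain in $B$ of largest mass $\pi(C)$. Define $a=\max\{w/2,\pi(C)\}$ and $b=w-a$, and define $\alpha,\gamma>0$ by
$$\tanh^2\alpha=\frac{\lambda}{\lambda+w},\qquad \tanh^2\gamma=\frac{\lambda(\lambda+w)}{(\lambda+a)(\lambda+b)}.\tag{3}$$

Let $u=(\sqrt{\pi_r})_{r\in B}$, and let $u_C$ agree with $u$ on $C$ and vanish elsewhere. Set
$$G=I+\frac{uu^\top}{\lambda},\qquad D=\Big(1+\frac b\lambda\Big)I+\frac{a-b}{a\lambda}u_Cu_C^\top,\qquad K=D^{-1}G.$$
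Since $D$ is diagonal outside the block indexed by $C$, a triangular factorization gives $D=L^\top L$ with $L_{rt}=0$ unless $t\subseteq r$. Define
$$\Pi=L^{-1}\operatorname{diag}(\mathcal A_r:r\in B)\,L.$$
One application of $\Pi$ costs one regression per pattern in $B$.

### 2.3 The nested estimator

**Algorithm 1 (depth $k\ge1$).** Treat each layer $B=B_i$ as follows, with $f=\Delta_i\psi$.

1. If $B=\{r\}$, assign $f/\lambda_r$ to every pattern containing $r$, and zero to the others.
2. Otherwise, put $y^\circ=uf/(\lambda+w)$, $\sigma_j=\sinh(\alpha+j\gamma)$ and $y_0=0$. Compute
$$\begin{aligned}\sigma_1y_1&=\Pi\{\sinh\alpha\cosh\gamma\,Ky^\circ+\cosh\alpha\sinh\gamma\,y^\circ\},\\ \sigma_{j+1}y_{j+1}&=2\sigma_j\cosh\gamma\;\Pi\{y_j-K(y_j-y^\circ)\}-\sigma_{j-1}y_{j-1}.\end{aligned}\tag{4}$$
Assign $y_{k,r}/\sqrt{\pi_r}$ to $r\in B$, assign $(f-u^\top y_k)/\lambda$ to the patterns above $B$, and assign zero to those below.

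Let $h^{(k)}_r$ be the sum over layers of the functions assigned to $r$.

The family $h^{(k)}$ is valid by construction. By (2), both $f$ and $\mathcal A_rf$ have depth at most one, so $h^{(k)}$ has depth at most $k$.

To obtain an estimator, halve the subsample of each pattern. On one half, fit functions $\hat h_r(Z_r)$, for example by running Algorithm 1 with a regression method in place of each $\mathcal A_s$. On the other half, evaluate
$$\sum_{r\ne[p]}\hat\pi_r(\mathbb P_r-\mathbb P_{[p]})\hat h_r,$$
where $\mathbb P_r$ averages over units with pattern $r$ and $\hat\pi_r$ is the sample proportion. Exchange the halves, let $\hat U$ be the average of the two values, and set $\hat\theta=\hat\theta_{\rm CC}-\hat A^{-1}\hat U$.

We assume that $\hat A\to A$ in probability and that the complete-case estimator has its usual expansion $\hat\theta_{\rm CC}-\theta^\star=-A^{-1}\mathbb P_{[p]}\psi+o_p(N^{-1/2})$.

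**Theorem 1 (Validity and stability).**

(a) Suppose that, for $r\ne[p]$, the fits from both halves converge in $L^2(P)$, in probability, to arbitrary fixed functions $h_r(Z_r)$. Center these limits and define $h_{[p]}$ by validity. Then
$$\sqrt N(\hat\theta-\theta^\star)\rightsquigarrow\mathcal N\Big(0,\ A^{-1}\sum_r\pi_r\operatorname{Var}(h_r)A^{-\top}\Big).$$

(b) In Algorithm 1, replace $\psi$, and each conditional expectation of a computed input, by a function of the same modalities within $L^2(P)$ distance $\delta$. The output then satisfies $\max_r\|\hat h_r-h_r^{(k)}\|\le C_\pi\delta$, where $C_\pi$ depends only on the design.

In particular, if $\delta=o_p(1)$, then (a) holds with $h=h^{(k)}$ for fixed $k$. It holds with the efficient family $h=q$ if $k\to\infty$ at any rate.

## 3 Efficiency gap of nested imputation

### 3.1 The exact minimax gap

Within a layer, now join two patterns when one contains the other. Call the layer *simple* if any connected component of this graph with mass greater than $w/2$ is a chain. A layer of pairwise non-nested patterns is simple whatever the probabilities. So is a union of mutually incomparable chains.

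**Theorem 2 (Exact gap).** Consider a nonmonotone design and $k\ge1$. Let $B$ range over the layers with at least two patterns, with $\alpha_B,\gamma_B$ as in (3).

(a) For every $P$ and $\psi\neq0$,
$$\frac{V(h^{(k)})}{V_{\rm opt}}-1\le\max_B\frac1{\sinh^2(\alpha_B+k\gamma_B)}.$$

(b) For every simple layer $B$, $\ \mathcal G_k\ge1/\sinh^2(\alpha_B+k\gamma_B)$.

Consequently, if all these layers are simple, Algorithm 1 is exactly minimax at every depth, and
$$\frac1{1+\mathcal G_k}=\min_B\tanh^2(\alpha_B+k\gamma_B).$$

We always have $\gamma\ge2\alpha$, with equality when $a=b$. Thus, for every design and law,
$$\frac{V_{\rm opt}}{V(h^{(k)})}\ge\tanh^2\big\{(2k+1)\operatorname{artanh}\sqrt{\pi_{[p]}}\big\}.$$

**Example 1.** The single-cell benchmark of Xu et al. (2025) has one nontrivial layer, consisting of the RNA-only and ATAC-only patterns. Here $\lambda=0.4$ and $a=b=0.3$. The minimax relative efficiency is $0.955$ at depth one and $0.998$ at depth two.

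### 3.2 Bounding the gap for an arbitrary design

Define the *overlap ratio*
$$\kappa=\max_{\emptyset\ne s\subseteq[p]}\frac{\min_{j\in s}\lambda_{\{j\}}}{\lambda_s}.$$
It compares how often the rarest modality in a set is observed with how often the whole set is observed. For a monotone design the events $\{j\in R\}$ are nested, so $\kappa=1$. If $r,t\in\mathcal Q$ are incomparable, taking $s=\{i,j\}$ with $i\in r\setminus t$ and $j\in t\setminus r$ shows that $\kappa>1$.

**Theorem 3 (All designs).** For any nonmonotone design, let $\tau=\operatorname{artanh}(\kappa^{-1/2})$. Then
$$\mathcal G_k\ge e^{-6pk\tau}\quad(k\ge1),\qquad\qquad \mathcal G_k\le\frac1{\sinh^2(k\tau/\sqrt p)}\quad(k\text{ odd}).$$
The upper bound is achieved by the explicit rule (10) in Appendix B.4.

For $0<\varepsilon<1$, the least $k\ge1$ with $\mathcal G_k\le\varepsilon$ therefore satisfies
$$\frac{\log(1/\varepsilon)}{6p\,\tau}\le k\le2+\frac{\sqrt p\,\operatorname{arsinh}(\varepsilon^{-1/2})}{\tau},\qquad \sqrt{\kappa-1}\le\frac1\tau\le\sqrt\kappa .$$

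Rare complete cases do not require deep nesting when $\kappa$ is moderate. In contrast, if the modalities are observed independently with a fixed probability $\nu<1$, then $\kappa=\nu^{1-p}$. The necessary and sufficient depth for fixed $\varepsilon$ is then $\nu^{-p/2}$, up to polynomial factors. The lower bound also shows that only monotone designs admit a fixed finite depth that is efficient for all laws and targets.

### 3.3 Bounding the gap under weak dependence

Let $\rho(P)$ be the maximum of $\|\mathcal A_r\mathcal A_v-\mathcal A_{r\cap v}\|$ over $r\in\mathcal Q$ and intersections $v$ of one or more observed patterns. For intersection-closed $\mathcal Q$, this is the conditional maximal correlation $\rho^*_{\max}$ of Xu et al. (2025). Otherwise the maximum runs over more pairs than theirs. Let $\mathcal G_k(\rho)$ be the minimax gap over laws with $\rho(P)\le\rho$.

**Theorem 4 (Correlation bound).** For every design, $k\ge1$ and $0\le\rho\le1$, the explicit rule (12) in Appendix B.5 gives
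$$\mathcal G_k(\rho)\le\pi_{[p]}^{-2}\,(3^p\rho)^{2k}.$$
Conversely, for any $i\ne j$, with $\omega=\min\{\lambda_{\{i\}},\lambda_{\{j\}}\}-\lambda_{\{i,j\}}$,
$$\mathcal G_k(\rho)\ge\frac{\omega}{\lambda_{\{i,j\}}}\Big(\frac{\omega\rho}{3}\Big)^{2k}.$$

Every nonmonotone design has a pair with $\omega>0$, so the order $\rho^{2k}$ is sharp. All three sufficient conditions for exactness in Xu et al. (2025) imply $\rho(P)=0$, and Theorem 4 gives exactness in that case without intersection-closedness.

The contraction factor $3^p\rho$ does not involve $\pi$. When $3^p\rho\le1/2$, a depth logarithmic in $1/\pi_{[p]}$ suffices for any fixed gap.

## 4 Discussion

The efficiency available from nested imputation can be assessed from the design before any model is fitted. For simple layers it is given exactly by (3) and Theorem 2. In general it is governed by $\kappa$.

Three limitations remain. First, for designs with a non-simple layer we do not determine $\mathcal G_k$ exactly in general, and the exponents in Theorem 3 differ by a factor of order $p^{3/2}$. Second, the lower bounds are worst-case statements about the class in Definition 1. They do not apply to methods that introduce other features of $Z$, such as a joint sieve fit. Third, all results assume MCAR.

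## Appendix A. Proofs for the estimator

### A.1 The geometry of one layer

Put $\mu=1/\cosh\gamma$, so that $\mu^2=ab/\{(\lambda+a)(\lambda+b)\}$. On $L^2(P)^B$, write $\langle y,y'\rangle_D=\mathbb E[y^\top Dy']$, and similarly for $G$. Let $\mathcal V$ be the subspace on which each $y_r$ is a function of $Z_r$.

**Lemma 1.** In the $D$-inner product, $\Pi$ is the orthogonal projection onto $\mathcal V$. The operators $J=(I-K)/\mu$ and $S=\Pi J|_{\mathcal V}$ are self-adjoint contractions.

*Proof.* Both $L$ and $L^{-1}$ preserve $\mathcal V$, and $L$ is an isometry from the $D$-inner product to the standard one. This proves the first claim. For the second, it suffices to show that the eigenvalues of $K$ lie in $[1-\mu,1+\mu]$.

If $a=b$, they are $1\pm b/(\lambda+b)=1\pm\mu$. If $a>b$, then on the plane with orthonormal basis $u_C/\sqrt a$ and $(u-u_C)/\sqrt b$,
$$\lambda G=\begin{pmatrix}\lambda+a&\sqrt{ab}\\ \sqrt{ab}&\lambda+b\end{pmatrix},\qquad \lambda D=\begin{pmatrix}\lambda+a&0\\0&\lambda+b\end{pmatrix}.$$
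This gives the eigenvalues $1\pm\mu$. On the orthogonal complement the eigenvalue is $1-b/(\lambda+b)\in[1-\mu,1]$. ∎

### A.2 Proof of Theorem 1

*Part (a).* Condition on the patterns and the training half. By MCAR, each contrast $(\mathbb P_r-\mathbb P_{[p]})(\hat h_r-h_r)$ has mean zero and variance $O_p(N^{-1})\|\hat h_r-h_r\|^2$. It is therefore $o_p(N^{-1/2})$.

The contrasts of the limits are unchanged by centering and are $O_p(N^{-1/2})$, so $\hat\pi$ and $\hat A$ may be replaced by their limits. Averaging the halves gives
$$\hat\theta-\theta^\star=-A^{-1}\sum_r\pi_r\mathbb P_rh_r+o_p(N^{-1/2}),$$
with averages now taken over the whole subsamples. Given the patterns, these subsamples are independent, with sizes $N\{\pi_r+o_p(1)\}$. The central limit theorem proves (a).

*Part (b).* Constants depend only on $\pi$. The function $f$ is computed with error $O(\delta)$. Since $2\sigma_j\cosh\gamma=\sigma_{j+1}+\sigma_{j-1}\le2\sigma_{j+1}$, the differences $d_j=\sigma_j(\hat y_j-y_j)$ satisfy
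$$d_0=0,\qquad d_1=\sigma_1\xi_1,\qquad d_{j+1}=2Sd_j-d_{j-1}+\sigma_{j+1}\xi_{j+1},$$
with $\xi_j\in\mathcal V$ and $\|\xi_j\|_D=O(\delta)$. Hence $d_k=\sum_{j=1}^k\sigma_jU_{k-j}(S)\xi_j$.

Now $\|U_i(S)\|\le i+1$ and $\sigma_j/\sigma_k\le e^{-(k-j)\gamma}$. Therefore
$$\|\hat y_k-y_k\|_D\le O(\delta)\sum_{i\ge0}(i+1)e^{-i\gamma}=O(\delta).$$
Finally, $h^{(k)}\to q$ as $k\to\infty$ by (1) and Theorem 2(a). For a monotone design, $h^{(k)}=q$ by (2). ∎

## Appendix B. Proofs for the efficiency theory

### B.1 Proof of Theorem 2(a)

*Step 1: reduce to one layer.* By (2), the functions assigned by layer $i$ lie in the range of $\Delta_i$, which commutes with $\mathcal M$. Thus both $V(h^{(k)})$ and $V_{\rm opt}$ are sums over layers. A singleton layer $\{r\}$ has no gap, because $\mathcal M$ acts as $\lambda_r$ on its range.

For any other layer, the variance contribution is $F(y_k)$, where
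$$F(y)=\|y\|^2+\lambda^{-1}\|f-u^\top y\|^2=\sinh^2\alpha\,\|y^\circ\|_G^2+\|y-y^\circ\|_G^2.$$
The second equality follows by completing the square and using $\sinh^2\alpha=\lambda/w$.

Let $y^*$ minimize $F$ on $\mathcal V$. The efficient family for $f$ is identical across the patterns above $B$ and vanishes below $B$. Its variance is therefore a value of $F$ on $\mathcal V$, and is at least $F(y^*)$. Put $z=y^*-y^\circ$. Then $\Pi Kz=0$, and
$$F(y^*)=\sinh^2\alpha\,\|y^*\|_G^2+\cosh^2\alpha\,\|z\|_G^2,\qquad F(y_k)-F(y^*)=\|y_k-y^*\|_G^2.\tag{5}$$
With $d_j=\sigma_j(y^*-y_j)$, it suffices to prove $\|d_k\|_G^2\le F(y^*)$.

We may assume $\|J\|<1$. Indeed, this holds if (4) is run with a slightly smaller $\gamma$ and the same matrices, and $y_k$ is continuous in $\gamma$.

*Step 2: solve the recursion.* Let $v=\Pi z$. Since $\Pi Ky^\circ=y^*-\mu Sy^*$, equation (4) becomes
$$d_0=\sinh\alpha\,y^*,\qquad d_1=\sinh\alpha\,Sy^*+\cosh\alpha\sinh\gamma\,v,\qquad d_{j+1}=2Sd_j-d_{j-1}.$$
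Writing $\tilde v=\sinh\gamma\,(I-S^2)^{-1/2}v$, we obtain
$$d_k=\sinh\alpha\,T_k(S)y^*+\cosh\alpha\,U_{k-1}(S)(I-S^2)^{1/2}\tilde v.$$
On $\mathcal V$ we have $\|y\|_G^2=\langle y,(I-\mu S)y\rangle_D$, so $S$ is also self-adjoint in the $G$-inner product. The identity $T_k(x)^2+(1-x^2)U_{k-1}(x)^2=1$ and the Cauchy–Schwarz inequality give
$$\|d_k\|_G^2\le\sinh^2\alpha\,\|y^*\|_G^2+\cosh^2\alpha\,\|\tilde v\|_G^2.\tag{6}$$

*Step 3: compare $\tilde v$ with $z$.* From $\Pi Kz=0$ we get $\Pi Jz=v/\mu$. Projecting $z$ onto $\mathcal V$ in the inner products induced by $I\pm J$ gives
$$\langle z,(I\pm J)z\rangle_D\ge(1\pm1/\mu)^2\langle v,(I\pm S)^{-1}v\rangle_D.$$
Combine these using $K=\frac{1-\mu}2(I+J)+\frac{1+\mu}2(I-J)$. The result is
$$\|z\|_G^2\ge\frac{1-\mu^2}{\mu^2}\big\langle v,(I-\mu S)(I-S^2)^{-1}v\big\rangle_D=\|\tilde v\|_G^2.$$
Together with (5) and (6), this proves the claim. ∎

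### B.2 From subspaces to full-data laws

**Lemma 2.** Let $(H_s)_{s\subseteq[p]}$ be an increasing family of subspaces of a Euclidean space $E$, with $H_\emptyset=0$ and $H_{[p]}=E$. Let $\mathsf P_s$ be the orthogonal projections, and put $M=\sum_r\pi_r\mathsf P_r$. Suppose that subspaces $E_0\subseteq E_1\subseteq\cdots$ satisfy $\mathsf P_sE_j\subseteq E_{j+1}$ for all $s,j$, and let $e_0\in E_0$.

Then there are $P$ and $\psi$ with $V_{\rm opt}=\langle e_0,M^{-1}e_0\rangle$ such that every valid $h$ of depth at most $k$ yields vectors
$$c_r\in H_r\cap E_k,\qquad \sum_r\pi_rc_r=e_0,\qquad \sum_r\pi_r|c_r|^2\le V(h).\tag{7}$$
If $H_s=\sum_{j\in s}H_{\{j\}}$ for all $s$, one can take $Z_j=\mathsf P_{\{j\}}X$ with $X$ standard Gaussian.

*Proof. Step 1: construct the law.* Let $X$ be standard Gaussian in $E$. For each nonempty $t$, apply the normal distribution function to orthonormal coordinates of $\mathsf P_tX$, obtaining $Y_t\in(\mathbb R/\mathbb Z)^{\dim H_t}$. Given $X$, independently across $t$, draw shares $(Y_{t,j})_{j\in t}$ uniformly subject to having sum $Y_t$. Let $Z_j=(Y_{t,j})_{t\ni j}$.

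The shares for $t\subseteq s$ determine $\mathsf P_sX$ and depend on $X$ only through it. For $t\not\subseteq s$, the shares in $Z_s$ are independent uniform noise. Thus $Z_s$ determines $\mathsf P_sX$ and is independent of $X-\mathsf P_sX$. Only this property is used below, and it also holds for the stated Gaussian choice.

Set $\psi=\langle e_0,X\rangle$. Since $\mathcal A_s\langle x,X\rangle=\langle\mathsf P_sx,X\rangle$, the formula for $V_{\rm opt}$ follows.

*Step 2: track the depth.* Suppose that $f$ is a function of $(\langle x,X\rangle)_{x\in E_j}$. Integrating out $X-\mathsf P_sX$ shows that $\mathcal A_sf$ is a function of $(\langle\mathsf P_sx,X\rangle)_{x\in E_j}$. By induction, each $h_r$ depends only on the projection of $X$ onto $E_k$.

Put $c_r=\mathbb E[h_rX]$. Independence gives $c_r\in E_k$, and conditioning on $Z_r$ gives $c_r\in H_r$. Validity and Bessel's inequality give the rest of (7). ∎

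### B.3 Proof of Theorem 2(b)

*Step 1: a path with two arms.* Attach two arms to a root $e_0$, each with sites $e_1,\dots,e_{k+1}$. All $2k+3$ sites are orthonormal. On each arm define the links
$$v_j=\cos\varphi_j\,e_j+\sin\varphi_j\,e_{j+1},\qquad 0<\varphi_j<\pi/2,\quad 0\le j\le k.$$
The angles may differ between arms. The link weights $w_j$ alternate $a,b,a,\dots$ on one arm and $b,a,b,\dots$ on the other.

Let $M=\lambda I+\sum w_jv_jv_j^\top$, summed over both arms. Let $M'$ omit link $k$ on each arm.

Eliminating the sites beyond $j$ on an arm leaves a contribution $t_j$ to the diagonal at site $j$. Taking Schur complements gives $t_{k+1}=0$ and
$$t_j=\frac{w_j\cos^2\varphi_j\,(\lambda+t_{j+1})}{w_j\sin^2\varphi_j+\lambda+t_{j+1}}.\tag{8}$$
The quantities $t'_j$ for $M'$ obey the same recursion from $t'_k=0$. In terms of $x_j=w_j/t_j-1$, for $j<k$,
$$x_j=\tan^2\varphi_j\;f_j(x_{j+1}),\qquad f_j(x)=1+\frac{w_j}{\lambda+w_{j+1}/(1+x)}.$$
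By (3), $f_j(\infty)/f_j(0)=\coth^2\gamma$. Also $x'_k=\infty$, while $\varphi_k$ can make $x_k$ any positive number.

*Step 2: choose the angles.* Consider an increasing fractional-linear function, positive and finite on $[0,\infty]$, with endpoint ratio $\coth^2\gamma$. After rescaling its argument and value, it equals
$$x\mapsto\frac{1+x\coth\gamma}{\coth\gamma+x}.$$
This map sends $\tanh\beta$ to $\tanh(\beta+\gamma)$ and $\coth\beta$ to $\coth(\beta+\gamma)$. Hence two arguments with ratio $\coth^2\beta$, multiplied by a suitable common factor, have values with ratio $\coth^2(\beta+\gamma)$.

Fix $\epsilon>0$. Choose $\varphi_k$ so that $x'_{k-1}/x_{k-1}=\coth^2(\gamma+\epsilon)$. Each factor $\tan^2\varphi_j$ sets the common scale of $(x_j,x'_j)$ freely. Choosing $\varphi_{k-1},\dots,\varphi_1$ successively therefore gives $x'_0/x_0=\coth^2(k\gamma+\epsilon)$.

Use $\varphi_0$ to give both arms the same pair $(x_0,x'_0)$, whose scale remains free. Then
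$$\langle e_0,M^{-1}e_0\rangle=\frac1{\lambda+w/(1+x_0)},$$
and likewise for $M'$. This function of $x_0$ has endpoint ratio $\coth^2\alpha$. One more application of the scaling argument yields
$$\frac{\langle e_0,M'^{-1}e_0\rangle}{\langle e_0,M^{-1}e_0\rangle}=\coth^2(\alpha+k\gamma+\epsilon).\tag{9}$$

*Step 3: assign links to groups of patterns.* If a component of the simple layer has mass greater than $w/2$, it is a chain of mass $a$. Make it one group and the rest of the layer a second group. Give the links of weight $a$ to the first group and those of weight $b$ to the second. The links of each group are orthonormal.

Otherwise $a=b$, and we take equal angles on the two arms. Let the groups $g$ be the components. No group has more than half the mass, so the polygon inequality gives unit vectors $d_g\in\mathbb R^2$ with $\sum_g\pi(g)d_g=0$.

Replace the two sites at each level $j\ge1$ by a copy of $\mathbb R^3$, and write $x[j]$ for a vector $x$ in that copy. Give group $g$ the links
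$$v_{g,j}=\cos\varphi_j\,n_{g,j}[j]+\sin\varphi_j\,n_{g,j}[j+1],\qquad n_{g,j}=\frac{(1,(-1)^jd_g)}{\sqrt2},$$
where $n_{g,0}[0]$ means $e_0$. These are again orthonormal within each group. Define $M$ and $M'$ as before, with link weights $\pi(g)$.

Let $E^\circ$ be spanned by $e_0$ and the vectors $(1,0,0)[j]$. The $E^\circ$-component of $v_{g,j}$ does not depend on $g$, and the remaining component is linear in $d_g$. The cross terms therefore cancel, so $E^\circ$ is invariant under $M$ and $M'$. Identify $(1,0,0)[j]$ with the normalized sum of the two original sites at level $j$. The restrictions to $E^\circ$ then agree with the two-arm operators on symmetric vectors, and (9) still holds.

*Step 4: apply Lemma 2.* Let $H_s=0$ if $s$ contains no pattern of $B$. If $s$ contains patterns from exactly one group, let $H_s$ be the span of that group's links. Otherwise let $H_s$ be the whole space.

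This family is increasing. Patterns in different groups are incomparable, so $\sum_r\pi_r\mathsf P_r=M$. Let $E_j$ be spanned by the levels up to $j$. Then $\mathsf P_sE_j\subseteq E_{j+1}$.

For $r\in B$, the space $H_r\cap E_k$ is spanned by its group's links with index below $k$. Applying (1) to these smaller subspaces, and using (7), gives $V(h)\ge\langle e_0,M'^{-1}e_0\rangle$. Let $\epsilon\downarrow0$ in (9). ∎

### B.4 Proof of Theorem 3

*Step 1: compare with a monotone design.* Order the modalities so that $\lambda_{\{1\}}\ge\dots\ge\lambda_{\{p\}}$. Let $r^-$ be the largest initial segment $[j]$ contained in $r$, with $[0]=\emptyset$. On centered functions, put $\Gamma_j=\mathcal A_{[j]}-\mathcal A_{[j-1]}$ and
$$\mathcal B=\sum_r\pi_r\mathcal A_{r^-}=\sum_j\lambda_{[j]}\Gamma_j,\qquad \mathcal R=\mathcal M-\mathcal B\succeq0.$$
Bounding $\mathcal A_r$ by the projection for the smallest initial segment containing $r$ gives
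$$\mathcal R\preceq\sum_j\mathbb P(R\not\subseteq[j-1],\ R\not\supseteq[j])\,\Gamma_j.$$
The probability in this sum is at most
$$\sum_{i\ge j}(\lambda_{\{i\}}-\lambda_{[i]})\le(\kappa-1)\sum_{i\ge j}\lambda_{[i]}\le p(\kappa-1)\lambda_{[j]}.$$
Thus $\mathcal S=\mathcal B^{-1/2}\mathcal R\mathcal B^{-1/2}$ has spectrum in $[0,\chi]$, where $\chi=p(\kappa-1)$.

*Step 2: the upper bound.* Let $k=2l+1$ and $\sinh\zeta=\chi^{-1/2}$. The polynomial
$$\varrho(x)=\frac{(-1)^lT_k(\sqrt{x/\chi})}{\sqrt x\,\sinh(k\zeta)}$$
has degree $l$ and satisfies $\varrho(-1)=1$. Write $\varrho(x)=1-(1+x)\phi(x)$, and define
$$g=\phi(\mathcal B^{-1}\mathcal R)\mathcal B^{-1}\psi,\qquad h_r=(\mathcal A_r-\mathcal A_{r^-})g+\mathcal A_{r^-}\mathcal B^{-1}(\psi-\mathcal Rg).\tag{10}$$
This family is valid. Each of $\mathcal R$, $\mathcal B^{-1}$ and $\mathcal A_{r^-}\mathcal B^{-1}$ is a linear combination of single conditional expectations. Since $\phi$ has degree $l-1$, and vanishes when $l=0$, the depth is at most $k$.

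Using $\mathcal M^{-1}\psi$ in place of $g$ in (10) produces $q$. The two terms of $h_r$ lie in orthogonal subspaces. With $e=g-\mathcal M^{-1}\psi$ and $\tilde\psi=\mathcal B^{-1/2}\psi$, we have $\mathcal B^{1/2}e=-\varrho(\mathcal S)(I+\mathcal S)^{-1}\tilde\psi$. So (1) gives
$$V(h)-V_{\rm opt}=\langle e,(\mathcal R+\mathcal R\mathcal B^{-1}\mathcal R)e\rangle=\langle\tilde\psi,\mathcal S\varrho(\mathcal S)^2(I+\mathcal S)^{-1}\tilde\psi\rangle\le\frac{V_{\rm opt}}{\sinh^2(k\zeta)}.$$
Finally, $\sinh\zeta=\sinh(\tau)/\sqrt p\ge\sinh(\tau/\sqrt p)$.

*Step 3: a cyclic path for the lower bound.* Let $s$ attain $\kappa$. Put $m=|s|$ and $\lambda=\lambda_s$. Label the edges of the path $0,1,\dots,n$ cyclically by the elements of $s$.

If $t\supseteq s$, let $H_t=\mathbb R^{n+1}$. Otherwise let $H_t$ be spanned by $e_i-e_{i+1}$ over the edges with labels in $t$. In the latter case $\mathsf P_t=I-C_t$, where $C_t$ averages over the intervals connected by those edges. Each interval has at most $m$ sites. Lemma 2 applies with $E_j=\operatorname{span}\{e_i:i\le j(m-1)\}$.

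Let
$$g=M^{-1}e_0=\sum_{j\ge0}\Big(\sum_{r\not\supseteq s}\pi_rC_r\Big)^je_0,\qquad S_i=\sum_{j\ge i}g_j.$$
Interval averaging preserves nonnegative, nonincreasing sequences, so $g$ is such a sequence. It also preserves sums, so $S_0=1/\lambda$.

*Step 4: bound the tails of $g$.* Summing $(Mg)_j=0$ over $j>i$ gives
$$\lambda S_{i+1}=\sum_{r\not\supseteq s}\pi_r\sum_{j>i}(C_rg-g)_j.$$
The inner sum vanishes unless $r$ contains the label of edge $(i,i+1)$. In that case, suppose its interval has $n_1$ sites to the left and $n_2$ to the right, with averages $\bar g_1$ and $\bar g_2$. The inner sum is
$$\frac{n_1n_2}{n_1+n_2}(\bar g_1-\bar g_2)\ge\frac{g_i-g_{i+1}}2.$$
Such patterns have mass at least $(\kappa-1)\lambda$. Define $\eta>0$ by $\cosh\eta=\kappa/(\kappa-1)$, so that $\eta\le2\tau$. We obtain
$$S_i+S_{i+2}\le2\cosh\eta\;S_{i+1}\quad(0\le i<n),\qquad S_{n+1}=0.$$
Backward induction gives $S_{i+1}\ge S_i\sinh((n-i)\eta)/\sinh((n+1-i)\eta)$. Hence, for fixed $i$ as $n\to\infty$,
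$$\lambda S_i\ge e^{-i\eta}-o(1),\qquad \lambda V_{\rm opt}=\lambda g_0=1-\lambda S_1\le\eta+o(1).\tag{11}$$

*Step 5: bound the gap.* Put $m_k=k(m-1)+1\le pk$. The vectors $c_r$ in (7) are supported on the first $m_k$ sites. Their coordinates sum to zero when $r\not\supseteq s$. Therefore
$$\sum_{r\supseteq s}\pi_r\sum_{i<m_k}(c_r-g)_i=1-\lambda(S_0-S_{m_k})=\lambda S_{m_k}.$$
By (1), (7) and the Cauchy–Schwarz inequality, $V(h)-V_{\rm opt}\ge\lambda S_{m_k}^2/m_k$. Using (11) and letting $n\to\infty$,
$$\mathcal G_k\ge\frac{e^{-2m_k\eta}}{m_k\eta}\ge e^{-3m_k\eta}\ge e^{-6pk\tau}.\qquad∎$$

### B.5 Proof of Theorem 4

*Step 1: local approximate inverses.* Following the ANOVA weights of Berrett (2024) and Xu et al. (2025), define
$$W_t=\sum_{s\subseteq t}\frac1{\lambda_s}\sum_{v\subseteq s}(-1)^{|s|-|v|}\mathcal A_v,\qquad \ell_t=\sum_{s\subseteq t}\frac{2^{|s|}}{\lambda_s}.$$
Exchanging sums gives $\sum_r\pi_rW_{r\cap t}=\mathcal A_t$ and $\sum_r\pi_r\ell_r=3^p$.

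For $t\in\mathcal Q$, only intersections $v$ of observed patterns have a nonzero coefficient in $W_t$. Indeed, for any other $v\subseteq t$, some $j\notin v$ belongs to every observed pattern containing $v$. The terms indexed by $s$ and $s\cup\{j\}$ then cancel.

Replacing each $\mathcal A_v$ by $\mathcal A_{r\cap v}$ turns $W_t$ into $W_{r\cap t}$, because the inner sum cancels when $s\not\subseteq r$. Thus, for $r,t\in\mathcal Q$,
$$D_{rt}:=W_{r\cap t}-\mathcal A_rW_t=\mathcal A_r(W_{r\cap t}-W_t)\quad\text{satisfies}\quad\|D_{rt}\|\le\rho\,\ell_t.$$

*Step 2: iterate on the residuals.* Set $y^1_{[p]}=\psi$ and $y^1_t=0$ for the other $t\in\mathcal Q$. Define
$$y_r^{j+1}=\pi_r\sum_tD_{rt}y_t^j,\qquad g^j=\sum_tW_ty_t^j,\qquad h_r=\mathcal A_r\sum_{j<k}g^j+\sum_tW_{r\cap t}y_t^k.\tag{12}$$
Each $y_t^j$ is a function of $Z_t$, so $\mathcal Mg^j=\sum_ty_t^j-\sum_ty_t^{j+1}$. Telescoping shows that $h$ is valid.

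We claim that $y_t^j=\mathcal A_tx_t^j$ for some $x_t^j$ of depth at most $j-1$. This holds for $j=1$. If it holds for $j$, then $W_vy_t^j=W_vx_t^j$ has depth at most $j$ for every $v\subseteq t$. The second expression for $D_{rt}$ then gives the claim for $j+1$. In particular, $h$ has depth at most $k$.

Let $b_j=\sum_t\ell_t\|y_t^j\|$. Step 1 gives $b_1\le3^p\|\psi\|/\pi_{[p]}$ and $b_{j+1}\le3^p\rho\,b_j$. Hence
$$\Big\|h_r-\mathcal A_r\sum_{j\le k}g^j\Big\|=\Big\|\sum_tD_{rt}y_t^k\Big\|\le\rho\,b_k\le\frac{(3^p\rho)^k}{\pi_{[p]}}\|\psi\|.$$
The upper bound follows from (1) and $V_{\rm opt}\ge\|\psi\|^2$.

*Step 3: a weakly dependent hard law.* We may assume $\omega,\rho>0$ and relabel the pair as $\{1,2\}$. Put $\lambda=\lambda_{\{1,2\}}$. Use one arm from Appendix B.3, with $\sin\varphi_j=\rho/2$ for $j<k$ and $0<\sin\varphi_k\le\rho/2$. Add the link $v_{k+1}=e_{k+1}$, so that the links span the space.

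Give the even links to modality 1 and the odd links to modality 2. Take the Gaussian law in Lemma 2, with all other modalities constant. The link weights alternate between $\lambda_{\{1\}}-\lambda$ and $\lambda_{\{2\}}-\lambda$, and both are at least $\omega$.

The cross-covariance matrix of the two orthonormal sets of links is bidiagonal, with entries in $[0,\rho/2]$. Its norm is at most $\rho$. For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence $\rho(P)\le\rho$.

*Step 4: bound its gap.* Recursion (8) now starts from $t_{k+1}=w_{k+1}$, and the truncated recursion again starts from $t'_k=0$. Put $\delta_j=(t_j-t'_j)/(\lambda+t'_j)$. As in Step 4 of Appendix B.3, the relative gap is at least $\delta_0$. For $j<k$, subtracting the two recursions gives
$$\delta_j=\delta_{j+1}\cdot\frac{t'_j}{\lambda+t'_j}\cdot\frac{w_j\sin^2\varphi_j}{w_j\sin^2\varphi_j+\lambda+t_{j+1}}.$$
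The first fraction is at least $w_j\cos^2\varphi_j/(\lambda+w_j)\ge3\omega/4$. The second is at least $\omega\rho^2/4$, because $t_{j+1}\le w_{j+1}$ and $\lambda+w_j+w_{j+1}\le1$.

Thus $\delta_0\ge\delta_k(\omega\rho/3)^{2k}$. As $\varphi_k\downarrow0$, we have $\delta_k\to w_k/\lambda\ge\omega/\lambda$, which proves the lower bound. ∎
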